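# EXACT ALONE, ECHOING TOGETHER: THE STABILITY THRESHOLD OF PREDICTIVE COMPENSATION UNDER ARBITRARY BROADCASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents on a shared medium can forecast the disturbance their peers cause and subtract it. On a linearised feeder, complete broadcasts then remove the instability, whereas a simple observer of each agent's own residual aggravates it. We ask what exact forecasts guarantee when nothing is assumed about the broadcasts. For every symmetric coupling and periodic gain, the fleet is stable under all information patterns if and only if the geometric mean of the gain, times the distance from the coupling to the diagonal matrices, is below two. This threshold is between two and four times that of an uncompensated fleet. At constant gain, the average variance is at most the reciprocal of the time at which free Brownian motion, started from the spectrum, reaches width four. This bound is attained on media with interchangeable agents. On those media a silent fleet's variance never tends to infinity, yet partial information can make it grow exponentially.

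## 1 INTRODUCTION

Anonymous (2027) study fleets whose coupling is rescaled by an external condition. Their method, PACT, lets each agent predict and cancel the disturbance from its peers. They analyse two ends of the resulting feedback loop:

- With complete broadcasts and trust $g$, the critical severity of the blind fleet is multiplied by $1/(1-g)$ (their Proposition C.12).
- With no broadcasts and a first-order observer, it falls below that of the blind fleet (their Proposition D.4).

Their Lemma D.1 adds that no agent's residual can be smaller than the conditional variance of its disturbance.

**The question.** That floor is not a fixed quantity, because one agent's forecast error is its peers' next disturbance. Suppose that every agent attains its floor, using its own history and whatever else reaches it: late, lost or noisy broadcasts, or nothing. *Up to what severity is the fleet certain to be stable, and how high can the floors be?*

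**Why existing arguments stop short.** Subtracting a conditional expectation cannot increase a variance, but this only recovers the blind threshold. Computing the forecasts directly requires each agent to forecast the forecasts of the others.

**Our approach.** On a symmetric medium, an agent's deviation returns to it as an echo, which an exact forecaster anticipates. This forces a three-term relation among the fleet's successive errors, whatever the agents know. The upper bounds follow from that relation without computing any forecast.

**Contributions.**

1. **The exact threshold** over all information patterns, for every symmetric coupling (Theorem 4.1, Corollary 4.2). The guarantee survives a hidden, slowly drifting gain (Proposition 4.3).
2. **The exact worst-case variance** for interchangeable agents, with a closed-form stationary silent fleet and a criterion for its existence (Theorem 4.4).
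3. **The roles of information and symmetry.** Partial information can be exponentially worse than none (Proposition 4.5). Without symmetry the improvement can vanish (Proposition 4.6).

## 2 RELATED WORK

**Predictions robust to information.** Describing all information patterns through the orthogonality of forecast errors is due to Bergemann & Morris (2013). In static games, Bergemann et al. (2015) maximise volatility over patterns, and Miyashita & Ui (2025) treat networks by semidefinite programming. The closest work is Chahrour & Ulbricht (2023), who characterise the attainable forecast errors in dynamic linear models and quantify their role in business cycles. We adopt this viewpoint and solve the resulting infinite-horizon extremal problem. We know of no earlier exact stability threshold over all patterns on a general network.

**Forecasting the forecasts of others.** The problem goes back to Townsend (1983). We use the frequency-domain method of Kasa (2000). Finite-state solutions need not exist (Makarov & Rytchkov, 2012), and Babichenko (2026) studies players who also manipulate one another's forecasts. Our worst-case signals are related to sentiments (Acharya et al., 2021), and their effect to the informational Braess paradox (Acemoglu et al., 2018).

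**Matrix tools.** The three-term relation is a noisy form of that of Lanczos (1950), and its constants are those of Chebyshev acceleration (Golub & Varga, 1961). Here no one designs the iteration. We also use best approximation by diagonal matrices (Andruchow et al., 2011), free convolution (Biane, 1997) and Faber polynomials (Beckermann, 2005).

## 3 PROBLEM SETTING

Let $G\neq0$ be a real symmetric $n\times n$ matrix with zero diagonal and spectral radius $\rho$. Let $\theta_t\ge0$ be deterministic gains.

**Definition 3.1 (Forecasting fleet).** A forecasting fleet consists of square-integrable vectors $v(t)$, $t\ge0$, and a filtration $\mathcal F_i(t)$ for each agent, such that $v_i(t)$ is $\mathcal F_i(t)$-measurable and

$$y(t)=\theta_tG\,v(t-1)+w(t),\qquad v_i(t)=y_i(t)-\mathbb E\big[y_i(t)\mid\mathcal F_i(t-1)\big].\tag{1}$$

The noise $w(t)$ is centred, has covariance $I$, and is independent of the joint past of the noise and of all the filtrations. The fleet is *silent* if each $\mathcal F_i(t)$ is generated by the history of $v_i$.

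The filtrations may contain any signals, including functions of the peers' actions. Neither Gaussian noise nor linear forecasts are assumed. We study the average floor

$$S_t=\tfrac1n\,\mathbb E|v(t)|^2=\tfrac1n\sum_i\mathbb E\operatorname{Var}\big(y_i(t)\mid\mathcal F_i(t-1)\big)\quad(t\ge1),\qquad S_0=\tfrac1n\,\mathbb E|v(0)|^2 .$$

**The feeder.** Eq. (1) is the linear feeder of Anonymous (2027) with $\theta_t=\sigma kA(t)$, for severity $\sigma$, reaction gain $k$ and driver $A$. Dividing each coordinate by the square root of its rating makes their operator symmetric, and multiplying step $t$ by $(-1)^t$ removes its sign. Then $v$ is the executed action minus the command, and $w$ is the unexplained part of the disturbance. The reaction to known commands is forecast exactly and drops out.

**Two properties of the layout.** Define, in the operator norm,

$$\delta=\min\{\|G-D\|: D\text{ real diagonal}\}>0 .$$

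We call $G$ *walk-regular* if all its powers have constant diagonal. This holds when the symmetries of the layout act transitively on the agents, as for equal inverters at one bus or at the leaves of a spherically symmetric feeder.

## 4 WHAT EXACT FORECASTS GUARANTEE

**The threshold.** Put $\gamma_t=\theta_t\delta/2$ and $\Gamma_{s,T}=\prod_{u=s+1}^T\gamma_u^2$.

**Theorem 4.1 (Worst-case growth).** **(i)** Every forecasting fleet satisfies, for all $0<\eta\le1/3$,

$$S_T\le\frac{1+\eta}{\eta}\,\max(S_0,1)\sum_{s=0}^T(1+\eta)^{T-s}\,\Gamma_{s,T}.$$

**(ii)** There is a Gaussian forecasting fleet with $v(0)\sim\mathcal N(0,I)$ and

$$S_T=1+\frac2n\sum_{s=0}^{T-1}\Gamma_{s,T}\qquad\text{for all }T.$$

The constants in (i) do not depend on the fleet size. In (ii), all actions are broadcast one step late, and each agent measures the unknown part of its next peer disturbance at signal-to-noise ratio one. It rightly gives that measurement weight one half.

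**Corollary 4.2 (Critical severity).** Let $A$ be periodic with geometric mean $A_{\rm geo}>0$. Every forecasting fleet has $\sup_tS_t<\infty$ if and only if

$$\sigma<\sigma_\star=\frac{2}{kA_{\rm geo}\,\delta}.$$

The ratio of $\sigma_\star$ to the blind threshold $1/(kA_{\rm geo}\rho)$ is $2\rho/\delta\in[2,4]$.

Exact forecasts from the worst information thus give the threshold that PACT obtains from complete broadcasts at a trust between $1/2$ and $3/4$. For slow drift, the agents need not be told the gain.

**Proposition 4.3 (Hidden drift).** Let Eq. (1) hold with random, possibly unobserved gains $\theta_t\in[0,\bar\theta]$, and with any process $w$ such that $\mathbb E|w(t)|^2\le n$. Suppose that $\gamma=\bar\theta\delta/2\in(0,1)$ and $\rho\,|\theta_{t+1}-\theta_t|\le(1-\gamma)^3/16$. Then

$$\sup_tS_t\le8S_0+32(1-\gamma)^{-4}.$$

**The variance.** From now on the gain is a constant $\theta>0$, and $M=\theta G$. Let $\nu$ be the eigenvalue distribution of a symmetric matrix with extreme eigenvalues $\lambda_\pm$. Define

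$$H_\tau(x)=x+\tau\int\frac{d\nu(\lambda)}{x-\lambda},\qquad E_+(\tau)=\min_{p>\lambda_+}H_\tau(p),\qquad E_-(\tau)=\max_{q<\lambda_-}H_\tau(q).$$

The numbers $E_\pm(\tau)$ are the extreme points of the support of $\nu_\tau$, the free convolution of $\nu$ with the semicircle law of variance $\tau$. The width $E_+-E_-$ increases strictly and continuously from $\lambda_+-\lambda_-$ to infinity. When $\lambda_+-\lambda_-<4$, let $\tau_\star(\nu)$ be the value of $\tau$ at which it equals 4.

**Theorem 4.4 (Worst-case floor).** **(i)** Let $D$ be diagonal, and let $M-D$ have eigenvalue distribution $\nu$ with $\lambda_+-\lambda_-<4$. Such a $D$ exists whenever $\theta\delta<2$. Every forecasting fleet satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TS_t\le\frac1{\tau_\star(\nu)}.$$

Now let $G$ be walk-regular, and let $\nu$ be the eigenvalue distribution of $M$. Then $\lambda_+-\lambda_-=2\theta\delta$, and the following hold.

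**(ii)** If $\theta\delta<2$, some stationary Gaussian forecasting fleet has $S_t\equiv1/\tau_\star(\nu)$.

**(iii)** Consider silent fleets on $t\in\mathbb Z$ in which $v$ is a causal square-summable filter of Gaussian noise $w$, and all agents forecast $y_i(t+1)$ by $\sum_{j\ge0}F_jv_i(t-j)$ with common square-summable weights. Such a fleet exists if and only if $\theta\delta<2$ and the support of $\nu_{\tau_\star}$ is an interval, say $[c-2,c+2]$. It is then unique and has variance $1/\tau_\star$. Its weights are given by the algebraic equation

$$H_{\tau_\star}\Big(\frac1z+\sum_{j\ge0}F_jz^j\Big)=c+z+\frac1z .$$

So silence is a worst pattern when the free convolution has no gap. Beyond the threshold, silence is far from the worst.

**Proposition 4.5 (Silent fleets do not diverge).** Let $G$ be walk-regular with $m$ distinct eigenvalues, and let $B=m(1+2\theta\delta)^{m-1}$. For every $\theta$, the silent fleet with Gaussian noise and $v(0)\sim\mathcal N(0,I)$ has $S_t\le2B^2$ on a set of steps of lower density at least $1/(2B^2)$.

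When $\theta\delta>2$, the same medium, noise law and initial law therefore give three behaviours. The silent fleet keeps returning to a fixed level, the fully informed fleet has $S_t=1$, and the partly informed fleet of Theorem 4.1(ii) diverges exponentially.

**The role of symmetry.** The constant 2 is the reciprocal of the logarithmic capacity of $[-1,1]$. For other matrices, the interval is replaced by the numerical range $W(M)=\{x^*Mx:x\in\mathbb C^n,\ |x|=1\}$.

**Proposition 4.6 (Directed media).** Replace $\theta_tG$ in Eq. (1) by a nonzero real matrix $M$ with zero diagonal. **(i)** If $\operatorname{cap}W(M)<1$, every forecasting fleet has bounded $S_t$. **(ii)** If $M$ is circulant and $\operatorname{cap}W(M)>1$, some forecasting fleet diverges exponentially.

## 5 EXAMPLES

**Radial feeders.** Restoring the omitted self-sensitivities turns $G$ into a sum of positive semidefinite matrices, one per branch. If $\chi$ is the largest self-sensitivity, the spectrum of this sum lies in $[0,\rho+\chi]$. Hence $\delta\le(\rho+\chi)/2$, and exact forecasts multiply the blind threshold by at least $4/(1+\chi/\rho)$. For $n$ equal inverters at one bus the factor is exactly $4(n-1)/n$.

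**Two agents.** Let $G$ swap the two coordinates, so that $\rho=\delta=1$. The blind threshold is $\theta=1$ and the forecasting threshold is $\theta=2$. The equations $H_\tau(p)=2$ and $H'_\tau(p)=0$ give

$$\frac1{\tau_\star}=\frac1{p(2-p)^2},\qquad\text{where }p^2(p-1)=\theta^2 .$$

At the blind threshold the worst average floor is only about $2.39$. The support of $\nu_\tau$ is connected exactly when $\tau\ge\theta^2$, and its width at $\tau=\theta^2$ is $3\sqrt3\,\theta$. The silent fleet of Theorem 4.4(iii) therefore exists exactly when $\theta\le4/(3\sqrt3)\approx0.77$. It disappears while the blind fleet is still stable.

**A directed ring.** If $M$ is $\theta$ times a cyclic shift, then $W(M)$ contains the disc of radius $\theta\cos(\pi/n)$. The improvement over the blind fleet is at most $1/\cos(\pi/n)$, which tends to one.

## 6 LIMITATIONS AND FUTURE WORK

The medium is linear and the forecasts are exact, so the results describe a converged learner and not the process of learning. The signals in Theorem 4.1(ii) have errors that are correlated across agents and scale with the disturbance. A particular pattern may have a higher threshold.

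We prove that the variance bound is attained only for walk-regular media. We do not prove that a silent fleet started at time zero converges to the stationary one, nor exclude large excursions in Proposition 4.5.

## 7 CONCLUSION

On a symmetric medium, exact forecasting at least doubles the critical severity, whatever happens to the broadcasts. The guaranteed factor is determined by one number, the distance of the coupling from the diagonal matrices. Any guarantee beyond that factor requires an assumption on what the agents observe.

## A PROOFS

For random vectors write $\langle X,Y\rangle=\mathbb E[X^\top Y]/n$ and $\|X\|^2=\langle X,X\rangle$.

### A.1 The echo identity

The variable $v_i(t)$ is orthogonal to every square-integrable $\mathcal F_i(t-1)$-measurable variable. Also, $y_i(s+1)-v_i(s+1)$ is $\mathcal F_i(s)$-measurable. Hence, for $s<t$ and every deterministic diagonal $D$,

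$$\langle Dv(s),v(t)\rangle=0,\qquad\langle y(s+1),v(t)\rangle=S_t\,\mathbf 1[t=s+1].\tag{2}$$

This uses no assumption on the gains or the noise.

**Lemma A.1.** Let Eq. (1) hold with a constant symmetric matrix $M$ in place of $\theta_tG$, and with noise covariances $\varsigma_t^2I$. Let $N=M-D$ with $D$ diagonal, and suppose that $qI\prec N\prec pI$. Put

$$\alpha=p-q,\qquad\beta=\tfrac1n\operatorname{tr}\big[(p-N)^{-1}+(N-q)^{-1}\big].$$

Then for all real $x_0,\dots,x_T$,

$$4\sum_{t=1}^Tx_{t-1}x_tS_t\le\alpha\sum_{t=0}^Tx_t^2S_t+\beta\sum_{t=0}^{T-1}x_t^2\varsigma_{t+1}^2.\tag{3}$$

*Proof.* Let $X=\sum_{t\le T}x_tv(t)$ and $\Omega=\sum_{s<T}x_sw(s+1)$. For $s<t$, Eq. (2) gives

$$\langle Nv(s)+w(s+1),v(t)\rangle=S_t\mathbf 1[t=s+1].$$

For $s\ge t$ we have $\langle w(s+1),v(t)\rangle=0$. Since $N$ is symmetric,

$$\langle X,NX\rangle+2\langle\Omega,X\rangle=\sum_tx_t^2\langle v(t),Nv(t)\rangle+2\sum_{t\ge1}x_{t-1}x_tS_t .$$

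Define $X',\Omega'$ with the weights $(-1)^tx_t$. They satisfy the same identity with the last sum negated. Completing squares gives

$$\begin{aligned}\langle X,NX\rangle+2\langle\Omega,X\rangle&\le p\|X\|^2+\langle\Omega,(p-N)^{-1}\Omega\rangle,\\ \langle X',NX'\rangle+2\langle\Omega',X'\rangle&\ge q\|X'\|^2-\langle\Omega',(N-q)^{-1}\Omega'\rangle.\end{aligned}$$

By Eq. (2), $\|X\|^2=\|X'\|^2=\sum_tx_t^2S_t$. Both $\Omega$ and $\Omega'$ have covariance $\sum_{t<T}x_t^2\varsigma_{t+1}^2I$. Subtracting the two inequalities gives Eq. (3). □

To isolate $S_T$, fix $r>0$ and take $x_t=r^{T-1-t}$ for $t<T$ and $x_T=1/(2r)$. The intermediate terms cancel, leaving

$$r\Big(4\sum_{t=1}^Tx_{t-1}x_tS_t-4r\sum_{t=0}^Tx_t^2S_t\Big)=S_T-4r^{2T}S_0.\tag{4}$$

### A.2 The threshold

In this subsection $D$ attains the minimum that defines $\delta$.

*Proof of Theorem 4.1(i).* Suppose first that $\theta_1,\dots,\theta_T>0$. Dividing step $t$ by $\theta_1\cdots\theta_t$ gives a fleet with matrix $G$ and $\varsigma_t=1/(\theta_1\cdots\theta_t)$.

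Apply Lemma A.1 with $N=G-D$ and $p=-q=\delta\sqrt{1+\eta}$, using the weights of Eq. (4) with $r=p/2$. Then $\alpha=4r$ and $r\beta\le p^2/(p^2-\delta^2)=(1+\eta)/\eta$. Undoing the scaling,

$$S_T\le4S_0(1+\eta)^T\Gamma_{0,T}+\frac{1+\eta}\eta\sum_{s=1}^T(1+\eta)^{T-s}\Gamma_{s,T}.$$

This proves the claim because $4\le(1+\eta)/\eta$.

If some gain vanishes, let $u\le T$ be the last such step. Then $v(u)=w(u)$ and $S_u=1$, and we apply the argument from step $u$. □

*Proof of Theorem 4.1(ii).* Let $N=G-D$. We first derive the real form of the certificate of Andruchow et al. (2011). By duality of the operator and trace norms, there is a symmetric $Z$ with zero diagonal, trace norm one and $\operatorname{tr}(ZN)=\delta$. Write $Z=Z_+-Z_-$ for its positive and negative parts. Since $\|N\|=\delta$, this forces $NZ_\pm=\pm\delta Z_\pm$. Thus $\Sigma=Z_++Z_-$ satisfies

$$0\preceq\Sigma\preceq I,\qquad\operatorname{tr}\Sigma=1,\qquad N\Sigma N=\delta^2\Sigma,\qquad(N\Sigma)_{ii}=0.\tag{5}$$

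At each stage $t\ge0$, draw independently $a(t),b(t)\sim\mathcal N(0,\Sigma)$ and $w'(t)\sim\mathcal N(0,I-\Sigma)$. Let $w(t)=a(t)+w'(t)$. Set $c_0=0$, $r_t=\sqrt{1+c_t^2}$ and $c_{t+1}=\gamma_{t+1}r_t$, and define

$$e(t)=\frac{a(t)+c_tb(t)}{r_t},\qquad f(t)=\frac{Ne(t)}\delta,\qquad v(t)=w(t)+c_t\big(f(t-1)+b(t)\big).$$

By Eq. (5), $e(t)$ and $f(t)$ both have covariance $\Sigma$.

Let $\mathcal F_i(t)$ be generated by all stages before $t$, by $w'(t)$, $a_i(t)$ and $b_i(t)$, and by the measurement

$$m_i(t)=f_i(t)-b_i(t+1).$$

These σ-algebras increase, $v_i(t)$ is $\mathcal F_i(t)$-measurable, and $w(t+1)$ is independent of all of them jointly.

By Eq. (5), $f_i(t)$ is uncorrelated with $a_i(t)$ and $b_i(t)$. So $f_i(t)$ and $b_i(t+1)$ are independent Gaussians of equal variance, and they are independent of all the generators other than $m_i(t)$. Hence $\mathbb E[f_i(t)\mid\mathcal F_i(t)]=m_i(t)/2$.

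Since $v(t)=r_te(t)+w'(t)+c_tf(t-1)$, the disturbance $y_i(t+1)$ equals $2c_{t+1}f_i(t)+w_i(t+1)$ plus an $\mathcal F_i(t)$-measurable term. Its forecast error is therefore

$$c_{t+1}\big(f_i(t)+b_i(t+1)\big)+w_i(t+1)=v_i(t+1),$$

which is Eq. (1). Finally $S_t=1+2c_t^2/n$, and $c_t^2=\gamma_t^2(1+c_{t-1}^2)=\sum_{s<t}\Gamma_{s,t}$. □

*Proof of Corollary 4.2.* By periodicity, $\Gamma_{s,T}$ is within constant factors of $(\sigma/\sigma_\star)^{2(T-s)}$. If $\sigma<\sigma_\star$, apply Theorem 4.1(i) with small $\eta$. Otherwise the sum in Theorem 4.1(ii) diverges.

The zero matrix is diagonal, so $\delta\le\rho$. The diagonal of $G-D$ is $-D$, so $\|D\|\le\delta$ and $\rho\le2\delta$. □

*Proof of Proposition 4.3.* Fix $T\ge1$. Let $\bar S=\max_{t\le T}S_t$ and $\varepsilon=(1-\gamma)^3/16$. The random symmetric matrix

$$N=\theta_TG-\bar\theta D=\theta_T(G-D)-(\bar\theta-\theta_T)D$$

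has norm at most $2\gamma$. For $s<t\le T$, Eq. (2) gives $\langle Nv(s)+e_s,v(t)\rangle=S_t\mathbf 1[t=s+1]$, where

$$e_s=w(s+1)+(\theta_{s+1}-\theta_T)Gv(s),\qquad\|e_s\|\le1+\varepsilon(T-1-s)\sqrt{\bar S}.$$

Take $X,X'$ as in Lemma A.1, with the weights of Eq. (4) for $r=\gamma$. Expand the inequality $\langle X,NX\rangle-\langle X',NX'\rangle\le4\gamma\sum_tx_t^2S_t$. Using $\gamma\sum_tx_t\le1/(1-\gamma)$, we obtain

$$S_T\le4S_0+4\gamma\sum_{s<t}x_sx_t\|e_s\|\sqrt{\bar S}\le4S_0+\frac{4\sqrt{\bar S}}{(1-\gamma)^2}+\frac{4\varepsilon\bar S}{(1-\gamma)^3}\le4S_0+\frac{16}{(1-\gamma)^4}+\frac{\bar S}2 .$$

The last expression is nondecreasing in $T$, so it also bounds $\bar S$. Rearranging gives the claim. □

### A.3 The variance

*Proof of Theorem 4.4(i).* Let $p,q$ attain $E_\pm(\tau_\star)$. In Lemma A.1 we then have $\alpha+\tau_\star\beta=E_+-E_-=4$. With $x_t\equiv1$, Eq. (3) becomes

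$$\tau_\star\beta\sum_{t=1}^TS_t\le\alpha S_0+\beta T. \qquad\square$$

Now let $G$ be walk-regular, so that $h(M)_{ii}=\int h\,d\nu$ for every function $h$. Let $P_\pm$ be the spectral projections of $M$ at $\lambda_\pm$, rescaled to have unit diagonal. For every diagonal $D$,

$$\lambda_+-\lambda_-=\tfrac1n\operatorname{tr}\big[(P_+-P_-)(M-D)\big]\le2\|M-D\|,$$

and a scalar $D$ gives equality. Hence $\lambda_+-\lambda_-=2\theta\delta$.

Put $J(x)=\int|x-\lambda|^{-2}d\nu(\lambda)$ and $U_\tau=\{x\in\mathbb C:J(x)<1/\tau\}$. Direct calculation gives

$$\operatorname{Im}H_\tau(x)=\big(1-\tau J(x)\big)\operatorname{Im}x.\tag{6}$$

We use the following facts for finitely supported $\nu$ (Biane, 1997; see also Capitaine et al., 2011). The map $H_\tau$ sends $U_\tau$ conformally onto $\mathbb C\setminus\operatorname{supp}\nu_\tau$. Its inverse $\omega_\tau$ commutes with conjugation, and extends continuously from each open half-plane to its closure.

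*Proof of Theorem 4.4(ii).* Let $\tau=\tau_\star$ and write $E_\pm=c\pm2$. On the punctured unit disc define

$$\psi(z)=\omega_\tau(c+z+1/z),\qquad F(z)=\psi(z)-1/z,\qquad K(z)=\big(z(\psi(z)-M)\big)^{-1}.$$

Since $J(\psi)<1/\tau$, the function $\psi$ stays away from the eigenvalues, and $F=c+z-\tau\int(\psi-\lambda)^{-1}d\nu$ is bounded. So $F$ and $K$ are bounded and analytic in the disc, with real coefficients and $K(0)=I$.

On the circle put $\Delta=1/\tau-J(\psi)\ge0$. There $H_\tau(\psi)\in[E_-,E_+]$. Where $\Delta>0$, Eq. (6) shows that $\psi$ is real. It cannot exceed $\lambda_+$, for it would then be the minimiser that defines $E_+$, at which $H_\tau'=1-\tau J=0$. Likewise it cannot lie below $\lambda_-$.

At these points write $\psi=\pi\lambda_++(1-\pi)\lambda_-$ with $\pi\in[0,1]$, and set

$$Q=\Delta\,\big(\pi P_++(1-\pi)P_-\big).$$

Set $Q=0$ elsewhere. Then $Q$ is real, positive semidefinite and invariant under $z\mapsto\bar z$. Moreover,

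$$Q_{ii}=\Delta,\qquad\big((M-\psi)Q\big)_{ii}=0.\tag{7}$$

Let $L$ be the lag operator and $w$ standard Gaussian white noise on $\mathbb Z$. Let $\xi$ be an independent centred stationary Gaussian process with spectral density $Q$. Define

$$v=K(L)w+\xi,\qquad\zeta=(M-\psi(L))\xi .$$

Then $(\psi(L)-M)v=L^{-1}w-\zeta$, that is,

$$Mv(t)+w(t+1)=v(t+1)+F(L)v(t)+\zeta(t).\tag{8}$$

By Eq. (7), $v_i$ has constant spectral density $J(\psi)+\Delta=1/\tau$, and its cross-spectrum with $\zeta_i$ vanishes. So $v_i$ is white noise of variance $1/\tau$, independent of the whole process $\zeta_i$.

Let $\mathcal F_i(t)$ be generated by $v_i(s)$ and $\zeta_i(s)$ for $s\le t$. Eq. (8) then shows that $v_i(t+1)$ is the forecast error of $y_i(t+1)$. Causality of $K$ gives the required independence of $w(t+1)$. □

*Proof of Theorem 4.4(iii).* Suppose that the support is $[c-2,c+2]$. In the construction above, $\psi\notin U_\tau$ on the circle. Hence $\Delta=0$ and $\xi=\zeta=0$, so the fleet is silent.

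Conversely, take a fleet as in the statement, with $v=K(L)w$. Put $F(z)=\sum_jF_jz^j$ and $\psi=1/z+F$. Taking covariances of Eq. (1) with the noise gives $z(\psi-M)K=I$ in the disc. Thus $K_\lambda=1/(z(\psi-\lambda))$ lies in the Hardy space $H^2$ for each eigenvalue $\lambda$.

Each $v_i$ is white and has spectral density $\int|K_\lambda|^2d\nu$. Hence $J(\psi)=1/\tau$ almost everywhere on the circle, where $1/\tau$ is the variance. This bounds the boundary values of $F$ and of every $K_\lambda$, so these functions lie in $H^\infty$.

It follows that $H_\tau(\psi)-z-1/z$ lies in $H^\infty$. By Eq. (6) it is real on the circle, so it equals a real constant $c$. Inside the disc, the maximum principle gives

$$J(\psi(z))=|z|^2\int|K_\lambda(z)|^2d\nu<1/\tau .$$

Therefore $\psi(z)=\omega_\tau(c+z+1/z)$, and $\operatorname{supp}\nu_\tau\subseteq[c-2,c+2]$.

If the inclusion were strict, $\psi$ would lie in $U_\tau$ on an arc of the circle, contradicting $J(\psi)=1/\tau$. The support is thus an interval of length 4. This forces $\theta\delta<2$ and $\tau=\tau_\star$, and it determines $\psi$. □

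### A.4 Silence and directed media

*Proof of Proposition 4.5.* Write $w(0)=v(0)$. We show by induction that $v(t)=\sum_{s\le t}h_{t,s}(M)w(s)$ for polynomials $h_{t,s}$. Given this up to step $t$, all variables are jointly Gaussian. The covariances that determine agent $i$'s next forecast are diagonal entries of polynomials in $M$, so they do not depend on $i$. All agents therefore use the same coefficients, which continues the induction and gives

$$y(t+1)\in v(t+1)+\operatorname{span}\{v(0),\dots,v(t)\}.$$

Fix $T\ge2m$. On the Hilbert space of random vectors, define $Rv(t)=w(t+1)$ for $t<T$, and let $R$ vanish on the orthogonal complement of these $v(t)$. Since $S_t\ge1$,

$$\|R\|\le1,\qquad\|R\|_{\rm HS}^2=\sum_{t<T}1/S_t .$$

Let $P$ be the monic minimal polynomial of $M$. Since $(M+R)v(t)=y(t+1)$, for $t\le T-m$ the vector $P(M+R)v(t)$ equals $v(t+m)$ plus a combination of earlier $v(s)$. On the other hand, $P(M)=0$. Replacing its $m$ linear factors one at a time gives $\|P(M+R)\|_{\rm HS}\le B\|R\|_{\rm HS}$. Hence

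$$\sum_{t=0}^{T-m}\frac{S_{t+m}}{S_t}\le B^2\sum_{t<T}\frac1{S_t}.$$

The product of the terms on the left is at least $1/(S_0\cdots S_{m-1})$. The AM–GM inequality then gives $\liminf_T\frac1T\sum_{t<T}1/S_t\ge B^{-2}$. Since $1/S_t\le\mathbf 1[S_t\le2B^2]+1/(2B^2)$, the claim follows. □

*Proof of Proposition 4.6.* Let $b=\operatorname{cap}W(M)$.

(i) By Beckermann (2005), the monic Faber polynomial $P_m$ of degree $m$ of $W(M)$ satisfies $\|P_m(C)\|\le2b^m$ for every matrix $C$ with $W(C)\subseteq W(M)$. Fix $m$ with $2b^m<1$.

Let $t\ge1$ and $u_j=v(j)/\sqrt{S_j}$. For $t\le j,l\le t+m$ define

$$C_{jl}=\langle Mu_l,u_j\rangle,\qquad R_{jl}=\langle w(l+1),u_j\rangle/\sqrt{S_l}.$$

The $u_j$ are orthonormal and $W(M)$ is convex, so $W(C)\subseteq W(M)$ and $\|C\|\le\|M\|$. Also $\|R\|\le\max_lS_l^{-1/2}$.

By Eq. (2), $C+R$ is upper Hessenberg with subdiagonal entries $\sqrt{S_{l+1}/S_l}$. The lower left entry of $P_m(C+R)$ is therefore $\sqrt{S_{t+m}/S_t}$.

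By uniform continuity, there is a constant $\Lambda$ such that $S_{t+m}\le S_t$ whenever $S_t,\dots,S_{t+m}\ge\Lambda$. Otherwise the bound $S_{l+1}\le\|M\|^2S_l+1$ gives $S_{t+m}\le\Lambda'$ for another constant $\Lambda'$. Thus $S_{t+m}\le\max(S_t,\Lambda')$, and $S_t$ is bounded.

(ii) Here $W(M)$ is the convex hull of the eigenvalues $\lambda_j$. Let $\psi(z)=b/z+F(z)$ map the unit disc conformally onto its exterior. Then $F$ has real coefficients and is continuous up to the circle.

On the circle, write $\psi=\sum_j\pi_j\lambda_j$ as a convex combination, chosen measurably and compatibly with conjugation. With the unit Fourier eigenvectors $f_j$, put $Q=n\sum_j\pi_jf_jf_j^*$. Eq. (7) holds with $\Delta=1$.

Define $\xi$ and $\zeta$ as in the proof of Theorem 4.4(ii). Then $\xi_i$ is white and independent of $\zeta_i$, and

$$M\xi(t)=b\,\xi(t+1)+F(L)\xi(t)+\zeta(t).$$

Let agent $i$ observe the histories of $\xi_i$, $\zeta_i$ and $w$. Then $v(t)=b^t\xi(t)+w(t)$ satisfies Eq. (1), with $S_t=1+b^{2t}$. □
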